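# A Short Proof of the Joint Central Limit Theorem for Two-stage Least Squares with Clustered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** With clustered data, the local average treatment effect can be estimated by two-stage least squares either with or without cluster fixed effects. Zhao, Ding and Li (2026) proved that, for homogeneous clusters, the two estimators are jointly asymptotically normal after cluster-robust studentization. This result underlies their confidence intervals and their heterogeneity test. We prove it in about a page, under the same hypotheses, from the classical central limit theorem and Chebyshev's inequality. One exact identity for the residuals handles both estimators and their whole covariance matrix, and no limit theory for clustered samples is needed. Changing one step lowers the moment requirement from four to two.

## 1 Introduction

An analyst who has an instrumental variable (IV) and grouped observations must decide whether to put group indicators in the regression. Leaving them out gives *canonical two-stage least squares* (2SLS), and putting them in gives *two-stage least squares with fixed effects* (2SFE). Zhao, Ding and Li (2026), henceforth ZDL, analyze this choice for the local average treatment effect (LATE) of Imbens and Angrist (1994) and Angrist, Imbens and Rubin (1996). Their main inferential result, Theorem 3, is a studentized joint central limit theorem for the two estimators. It validates both Wald intervals and a test in the style of Hausman (1978).

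The only earlier proof we know is that of ZDL, Section S6. It uses three theorems of Hansen and Lee (2019), depends directly or indirectly on ten lemmas, and treats the covariance estimator by entrywise expansions. One could instead stack the two regressions and quote Hansen and Lee (2019, Theorem 9), but this moves the work into the citation. It also loses strength. That theorem needs either identical marginals or more than four moments, and demeaned variables need not have identical marginals when cluster sizes differ.

Our main contribution is a direct proof, based on three observations.

1. The cluster scores computed from residuals differ from the true scores by a linear function of three estimation errors. The fixed effects cancel, and the coefficients are bounded by the cluster size.
2. Summing this identity over clusters gives the estimators. Summing its squared norm shows that the two arrays of scores are at distance $O_P(1)$, while the relevant scale is $\sqrt N$. This settles all entries of the covariance estimator together.
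3. The condition on cluster sizes keeps the score covariance bounded. We may therefore assume that it converges, and finish by continuous mapping.

We also show that two moments suffice. For completeness, we rederive the other two theorems in the main text of ZDL, in a few lines each.

The score vector, the linear representation of the estimators, and the identification step are those of ZDL. The other devices are familiar in their own settings: stacking estimating equations (Weesie, 1999), checking Lyapunov's condition on cluster totals (White, 1984; Djogbenou, MacKinnon and Nielsen, 2019), comparing estimated and true scores in the empirical $L^2$ norm (e.g., Chernozhukov et al., 2018), and passing to subsequences (e.g., Andrews, Cheng and Guggenberger, 2020). What is new is the short proof they give in combination. See Yomakou, Taamouti and Tsyawo (2026) for recent general theory on a different class of estimators, which weight all clusters equally.

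**Notation.** We write $\rightsquigarrow$ and $\to_P$ for convergence in distribution and in probability. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and matrix square roots are symmetric. A unit-level variable $x_i$ has overall average $\bar x$ and average $\bar x_g$ in cluster $g$. For $i$ in that cluster, $\dot x_i=x_i-\bar x_g$. Constants $C$ depend on neither $g$ nor $N$.

## 2 Two 2SLS procedures and their assumptions

### 2.1 Estimators and cluster-robust covariance

There are $N$ units, divided into clusters $\mathcal I_1,\dots,\mathcal I_G$ of nonrandom sizes $n_1,\dots,n_G$. Unit $i$ has an instrument $Z_i\in\{0,1\}$, a treatment $D_i\in\{0,1\}$, and an outcome $Y_i\in\mathbb R$. Both regressions are just identified, so each is defined by making its residuals orthogonal to its instruments.

**Definition 1 (Canonical 2SLS).** Choose $(\hat\beta_0,\hat\tau_{\rm ls})$ so that the residuals $r_{i,\rm ls}=Y_i-\hat\beta_0-D_i\hat\tau_{\rm ls}$ satisfy $\sum_i r_{i,\rm ls}=\sum_i Z_ir_{i,\rm ls}=0$.

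**Definition 2 (2SFE).** Choose $(\hat\beta_1,\dots,\hat\beta_G,\hat\tau_{\rm fe})$ so that the residuals $r_{i,\rm fe}=Y_i-\hat\beta_g-D_i\hat\tau_{\rm fe}$, $i\in\mathcal I_g$, satisfy $\sum_{i\in\mathcal I_g}r_{i,\rm fe}=0$ for every $g$ and $\sum_iZ_ir_{i,\rm fe}=0$.

Put $S_{\rm ls}=\overline{ZD}-\bar Z\bar D$ and $S_{\rm fe}=N^{-1}\sum_i\dot Z_iD_i$. When these are nonzero, eliminating the intercepts gives the unique solutions

$$
\hat\tau_{\rm ls}=\frac{\sum_i(Z_i-\bar Z)Y_i}{NS_{\rm ls}},\qquad
\hat\tau_{\rm fe}=\frac{\sum_i\dot Z_iY_i}{NS_{\rm fe}}. \tag{1}
$$

ZDL estimate the covariance of $\hat\tau=(\hat\tau_{\rm ls},\hat\tau_{\rm fe})^\top$ by

$$
\widehat\Sigma=\sum_g\hat v_g\hat v_g^\top,\qquad
\hat v_g=\frac1N\sum_{i\in\mathcal I_g}
\begin{pmatrix}(Z_i-\bar Z)\,r_{i,\rm ls}/S_{\rm ls}\\ \dot Z_i\,r_{i,\rm fe}/S_{\rm fe}\end{pmatrix}. \tag{2}
$$

A coefficient of the form $\sum_ih_iY_i$ has cluster-robust variance $\sum_g(\sum_{i\in\mathcal I_g}h_ir_i)^2$. By (1), the diagonal entries of $\widehat\Sigma$ are thus the usual squared standard errors $\widehat{\rm se}_{\rm ls}^2$ and $\widehat{\rm se}_{\rm fe}^2$. The statistic for testing heterogeneity is

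$$
t_{\rm diff}=\frac{\hat\tau_{\rm ls}-\hat\tau_{\rm fe}}{\{(1,-1)\widehat\Sigma(1,-1)^\top\}^{1/2}}.
$$

Statistics may be given arbitrary values where they are undefined. The proof shows that this event has vanishing probability.

### 2.2 Sampling and IV assumptions

Let $D_i(z)$ and $Y_i(z,d)$ be the potential treatments and outcomes, so that $D_i=D_i(Z_i)$ and $Y_i=Y_i(Z_i,D_i)$. Let $\mathcal Q_i$ consist of these potential values and $Z_i$, and let $Z_{[g]}=(Z_i:i\in\mathcal I_g)$. The following are Assumptions 1–3 and 5 of ZDL. We omit covariates, which play no part in the theorem.

**Assumption 1 (Cluster sampling).** The collections $\{\mathcal Q_i:i\in\mathcal I_g\}$, $g=1,\dots,G$, are independent.

**Assumption 2 (Valid IV).** For every $g$ and $i\in\mathcal I_g$:

- (i) $Y_i(z,d)=Y_i(d)$ does not depend on $z$;
- (ii) $Z_{[g]}$ is independent of the collection of all potential treatments and outcomes in cluster $g$;
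- (iii) $0<P(Z_i=1)<1$;
- (iv) $D_i(1)\ge D_i(0)$, and the inequality is strict with positive probability.

**Assumption 3 (Homogeneous clusters).** All $\mathcal Q_i$ have the same fixed marginal law.

**Assumption 4 (Cluster sizes).** $\max_gn_g^2=o(N)$ and $\sum_gn_g^2=O(N)$.

The joint law within a cluster may vary with $g$ and $N$. Assumption 1 means mutual independence. ZDL display it for pairs of clusters, but their proof uses the mutual version through Hansen and Lee (2019). Example S1 shows that pairwise independence would not suffice.

Unit $i$ is a complier, written $U_i={\rm c}$, if $D_i(1)>D_i(0)$. With $\tau_i=Y_i(1)-Y_i(0)$, the LATE is $\tau_{\rm c}=E(\tau_i\mid U_i={\rm c})$. We also use

$$
e=E(Z_i),\quad\sigma_Z^2=e(1-e),\quad\pi_{\rm c}=P(U_i={\rm c}),\quad\pi_{\rm a}=E\{D_i(0)\},\quad\tilde\mu=E\{Y_i(D_i(0))\}.
$$

## 3 Results under homogeneous clusters

### 3.1 Joint central limit theorem

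Let $A_i=Y_i-D_i\tau_{\rm c}$, $\mu_A=E(A_i)$, and $\kappa_N=E(N^{-1}\sum_i\dot Z_i^2)/\sigma_Z^2$. Define

$$
B_g=\sum_{i\in\mathcal I_g}\begin{pmatrix}A_i-\mu_A\\ Z_i(A_i-\mu_A)\\ \dot Z_i\dot A_i\end{pmatrix},\qquad
\Omega_N=\frac1N\operatorname{cov}\Big(\sum_gB_g\Big),\qquad
\Gamma_N=\frac1{\sigma_Z^2\pi_{\rm c}}\begin{pmatrix}-e&1&0\\0&0&\kappa_N^{-1}\end{pmatrix}.
$$

The matrix $V_N=\Gamma_N\Omega_N\Gamma_N^\top$ has diagonal entries

$$
V_{{\rm ls},N}=\frac{\sum_g\operatorname{var}\{\sum_{i\in\mathcal I_g}(Z_i-e)(A_i-\mu_A)\}}{N(\sigma_Z^2\pi_{\rm c})^2},\qquad
V_{{\rm fe},N}=\frac{\sum_g\operatorname{var}(\sum_{i\in\mathcal I_g}\dot Z_i\dot A_i)}{N(\kappa_N\sigma_Z^2\pi_{\rm c})^2}. \tag{3}
$$

Theorem 1 below restates Theorem 3 of ZDL and adds the conclusions of their Proposition 1.

**Theorem 1.** Suppose that Assumptions 1–4 hold, $E(Y_i^4)<\infty$, $\inf_N\kappa_N>0$, and $\inf_N\lambda_{\min}(\Omega_N)>0$. Then, as $N\to\infty$,

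$$
\widehat\Sigma^{-1/2}\begin{pmatrix}\hat\tau_{\rm ls}-\tau_{\rm c}\\ \hat\tau_{\rm fe}-\tau_{\rm c}\end{pmatrix}\rightsquigarrow\mathcal N(0,I_2),\qquad t_{\rm diff}\rightsquigarrow\mathcal N(0,1).
$$

Moreover, $N\widehat\Sigma=V_N+o_P(1)$. For $*\in\{{\rm ls},{\rm fe}\}$, both $\sqrt N(\hat\tau_*-\tau_{\rm c})/\sqrt{V_{*,N}}$ and $(\hat\tau_*-\tau_{\rm c})/\widehat{\rm se}_*$ converge in distribution to $\mathcal N(0,1)$.

The complete proof is in Sections S1–S2. It uses none of the propositions that follow.

### 3.2 Weaker moment and rank conditions

The fourth moment and the rank condition each enter the proof at a single point. Proposition 1 below relaxes both.

**Proposition 1.** Theorem 1 remains true with $E(Y_i^2)<\infty$ in place of $E(Y_i^4)<\infty$. In addition, the condition on $\Omega_N$ may be replaced by $\inf_N\lambda_{\min}(V_N)>0$.

The intervals and the test are therefore valid for heavy-tailed outcomes with finite variance.

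### 3.3 Relative efficiency

Proposition 2 below is Theorem 1 of ZDL, which evaluates (3) in the following model.

**Assumption 5 (Linear IV model).** Compliers have $\tau_i=\tau_{\rm c}$, and $A_i=\alpha_g+\epsilon_i$ for $i\in\mathcal I_g$, with $\operatorname{var}(\alpha_g)=\sigma_\alpha^2$. Given $\alpha_g$, the errors $\epsilon_i$ in cluster $g$ are uncorrelated, with mean zero and variance $\sigma_\epsilon^2>0$.

**Proposition 2.** Suppose that Assumptions 1–3 and 5 hold and $\kappa_N>0$. With $c_N=N\operatorname{var}(\bar Z)/\sigma_Z^2$,

$$
V_{{\rm ls},N}=\frac{\sigma_\epsilon^2+c_N\sigma_\alpha^2}{\sigma_Z^2\pi_{\rm c}^2},\qquad
V_{{\rm fe},N}=\frac{\sigma_\epsilon^2}{\kappa_N\sigma_Z^2\pi_{\rm c}^2}.
$$

Hence $V_{{\rm ls},N}>V_{{\rm fe},N}$ exactly when $\kappa_Nc_N\sigma_\alpha^2>(1-\kappa_N)\sigma_\epsilon^2$. The two variances agree if every $\bar Z_g$ is nonrandom.

## 4 Results under heterogeneous clusters

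Now let the $\mathcal Q_i$ share a law only within each cluster, and attach a subscript $g$ to the parameters of that law. Put $\bar e=N^{-1}\sum_gn_ge_g$, $\phi_g=\operatorname{var}(\bar Z_g)/\{e_g(1-e_g)\}$, and

$$
s_g=E\sum_{i\in\mathcal I_g}\dot Z_i^2=n_g(1-\phi_g)e_g(1-e_g).
$$

Proposition 3 below is Theorem 2 of ZDL, with a condition on the denominators made explicit. Their proof needs this condition when it takes ratios, and Example S2 shows that it cannot be dropped.

**Proposition 3.** In this setting, suppose that Assumptions 1–2 hold, $\max_gn_g=o(N)$, and $E(Y_i^2)\le C$ for all $i$. Then

$$
\hat\tau_{\rm ls}=\frac{\sum_gn_g\{(e_g-\bar e)\tilde\mu_g+e_g(1-\bar e)\pi_{{\rm c},g}\tau_{{\rm c},g}\}}{\sum_gn_g\{(e_g-\bar e)\pi_{{\rm a},g}+e_g(1-\bar e)\pi_{{\rm c},g}\}}+o_P(1),\qquad
\hat\tau_{\rm fe}=\frac{\sum_gs_g\pi_{{\rm c},g}\tau_{{\rm c},g}}{\sum_gs_g\pi_{{\rm c},g}}+o_P(1),
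$$

each provided that its denominator, divided by $N$, is bounded away from zero.

The second ratio is a convex combination of the cluster LATEs. When all $e_g$ are equal, so is the first, with weights proportional to $n_g\pi_{{\rm c},g}$.

## 5 Discussion

We obtained the joint limit theorem by treating the two regressions as one system of three equations in independent cluster totals. Table 1 lists what this removes from the earlier proof. We have not treated the covariate-adjusted estimators of ZDL.

**Table 1.** The two proofs of Theorem 1.

| | ZDL | This paper |
|---|---|---|
| Limit theory quoted | Hansen and Lee (2019), Theorems 1–3 | Lindeberg–Feller theorem |
| Other supporting lemmas | Nine (their S4–S11 and S15) | One (conditional means) |
| Moment bounds | Uniform integrability of unit-level scores | Minkowski's inequality |
| Nonconvergent $\Omega_N$ | Matrix normalization and eigenvalue bounds | A subsequence |
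| Estimated residuals | Entrywise expansion into remainder sums | The norm bound (S6) |

# Supplementary Material

Sections S1–S2 prove Theorem 1. Section S3 proves the three propositions, and Section S4 gives two examples concerning the assumptions.

## S1 Lemmas

Lemma S1 is the Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27).

**Lemma S1.** For each $N$, let $x_1,\dots,x_G$ be independent mean-zero random vectors of fixed dimension. Suppose that $\sum_gE(x_gx_g^\top)\to\Omega$ and that $\sum_gE(\|x_g\|^2\,1_{\{\|x_g\|^2>\eta\}})\to0$ for every $\eta>0$. Then $\sum_gx_g\rightsquigarrow\mathcal N(0,\Omega)$.

The second condition holds if $\sum_gE\|x_g\|^4\to0$. Lemma S2 is the standard LATE calculation.

**Lemma S2.** Under Assumption 2, if $i\in\mathcal I_g$ and $E|Y_i|<\infty$, then

$$
E(D_i\mid Z_{[g]})=\pi_{\rm a}+\pi_{\rm c}Z_i,\qquad E(Y_i\mid Z_{[g]})=\tilde\mu+\pi_{\rm c}\tau_{\rm c}Z_i,
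$$

where the parameters are those of the law of unit $i$.

*Proof.* Parts (i) and (iv) give $D_i=D_i(0)+Z_i1_{\{U_i={\rm c}\}}$ and $Y_i=Y_i(D_i(0))+Z_i1_{\{U_i={\rm c}\}}\tau_i$. The intercepts and slopes in these expressions are independent of $Z_{[g]}$ by (ii). They are integrable because $Y_i(D_i(z))$ has the law of $Y_i$ given $Z_i=z$. Take conditional expectations. ∎

## S2 Proof of Theorem 1 in Section 3.1

**Step 1: Moments.** Put $a_i=A_i-\mu_A$. Since $\dot Z_i$ sums to zero in each cluster,

$$
B_g=\sum_{i\in\mathcal I_g}(1,Z_i,\dot Z_i)^\top a_i .
$$

By Lemma S2, $E(A_i\mid Z_{[g]})$ is constant, so $E(a_i\mid Z_{[g]})=0$ and $E(B_g)=0$. As $|Z_i|,|\dot Z_i|\le1$, Minkowski's inequality gives $E\|B_g\|^k\le Cn_g^k$ for $k=2,4$. Assumption 4 then yields

$$
\sum_gE\|B_g\|^2=O(N),\qquad \sum_gE\|B_g\|^4\le C\max_gn_g^2\sum_gn_g^2=o(N^2). \tag{S1}
$$

Thus $\Omega_N=N^{-1}\sum_gE(B_gB_g^\top)$ is bounded, as is $\kappa_N$. It suffices to prove the conclusions along some further subsequence of an arbitrary subsequence. We may therefore assume that $\Omega_N\to\Omega$ and that $\kappa_N$ has a positive limit. Then $\Gamma_N\to\Gamma$, a matrix of rank two, and $V_N\to V=\Gamma\Omega\Gamma^\top$. The rank condition makes $\Omega$, and hence $V$, positive definite.

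**Step 2: Limits.** Each entry of $N^{-1}\sum_gB_gB_g^\top$ has variance at most $N^{-2}\sum_gE\|B_g\|^4\to0$. Lemma S1 and Chebyshev's inequality give, with $\bar B=N^{-1}\sum_gB_g$,

$$
\sqrt N\,\bar B\rightsquigarrow\mathcal N(0,\Omega),\qquad N^{-1}\sum_gB_gB_g^\top\to_P\Omega. \tag{S2}
$$

Each of $\bar Z$, $\bar D$, $\overline{ZD}$ and $S_{\rm fe}$ is a sum of independent cluster terms bounded by $n_g/N$, so its variance is at most $N^{-2}\sum_gn_g^2\to0$. By Lemma S2, the four means are $e$, $\pi_{\rm a}+e\pi_{\rm c}$, $e(\pi_{\rm a}+\pi_{\rm c})$ and $\kappa_N\sigma_Z^2\pi_{\rm c}$. Hence $S_{\rm ls}\to_P\sigma_Z^2\pi_{\rm c}$, both estimators exist with probability tending to one, and

$$
\widehat\Gamma:=\begin{pmatrix}-\bar Z/S_{\rm ls}&1/S_{\rm ls}&0\\0&0&1/S_{\rm fe}\end{pmatrix}\to_P\Gamma. \tag{S3}
$$

**Step 3: The residual identity.** Define

$$
R_g=\sum_{i\in\mathcal I_g}(r_{i,\rm ls},\ Z_ir_{i,\rm ls},\ \dot Z_ir_{i,\rm fe})^\top,\qquad
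\delta=(\delta_0,\delta_1,\delta_2)=(\hat\beta_0-\mu_A,\ \hat\tau_{\rm ls}-\tau_{\rm c},\ \hat\tau_{\rm fe}-\tau_{\rm c}).
$$

Definitions 1–2 give $\sum_gR_g=0$, and (2) reads $\hat v_g=\widehat\Gamma R_g/N$. We have $a_i-r_{i,\rm ls}=\delta_0+D_i\delta_1$ and $a_i-r_{i,\rm fe}=(\hat\beta_g-\mu_A)+D_i\delta_2$. The term in parentheses cancels when summed against $\dot Z_i$, so

$$
B_g-R_g=\sum_{i\in\mathcal I_g}\big(\delta_0+D_i\delta_1,\ \ Z_i\delta_0+Z_iD_i\delta_1,\ \ \dot Z_iD_i\delta_2\big)^\top. \tag{S4}
$$

*First, sum (S4) over clusters.* This gives $\bar B=(\delta_0+\bar D\delta_1,\ \bar Z\delta_0+\overline{ZD}\delta_1,\ S_{\rm fe}\delta_2)^\top$, and therefore

$$
(\delta_1,\delta_2)^\top=\widehat\Gamma\bar B,\qquad \delta_0=(1,0,0)\bar B-\bar D\delta_1. \tag{S5}
$$

Since $E\|\bar B\|^2=\operatorname{tr}(\Omega_N)/N$, it follows that $\delta=O_P(N^{-1/2})$.

*Next, sum the squared norms in (S4).* Let $B$ and $R$ be the $G\times3$ matrices with rows $B_g^\top$ and $R_g^\top$. Each summand in (S4) has norm at most $2\|\delta\|$, so

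$$
\|R-B\|^2\le4\|\delta\|^2\sum_gn_g^2=O_P(1). \tag{S6}
$$

By (S1), $\|B\|=O_P(\sqrt N)$. Thus

$$
\|R^\top R-B^\top B\|\le\|R-B\|\,(2\|B\|+\|R-B\|)=O_P(\sqrt N),
$$

and (S2) gives $N^{-1}R^\top R\to_P\Omega$.

**Step 4: Conclusion.** By (S2), (S3), (S5) and Slutsky's theorem,

$$
\sqrt N(\delta_1,\delta_2)^\top=\widehat\Gamma\sqrt N\bar B\rightsquigarrow\mathcal N(0,V),\qquad
N\widehat\Sigma=\widehat\Gamma(N^{-1}R^\top R)\widehat\Gamma^\top\to_PV.
$$

Because $V$ is positive definite, the continuous mapping theorem gives

$$
\widehat\Sigma^{-1/2}(\delta_1,\delta_2)^\top\rightsquigarrow\mathcal N(0,I_2),\qquad
\frac{(\delta_1,\delta_2)u}{(u^\top\widehat\Sigma u)^{1/2}}\rightsquigarrow\mathcal N(0,1)
$$

for each fixed $u\ne0$. Taking $u^\top=(1,-1)$ gives $t_{\rm diff}$, and the coordinate vectors give the two studentized estimators. The remaining claims follow from $V_N\to V$. ∎

## S3 Proofs of the propositions in Sections 3 and 4

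**Proof of Proposition 1.** The rank condition served only to make $V=\lim V_N$ positive definite, which the alternative condition also does. The fourth moment served only to prove (S2). We reprove (S2) by passing tail bounds from units to cluster averages, an idea of Hansen and Lee (2019).

Let $\xi_g=\|B_g\|^2/N$, $W_g=n_g^{-1}\sum_{i\in\mathcal I_g}a_i^2$, and $m_N=\max_gn_g^2/N\to0$. The Cauchy–Schwarz inequality gives $\xi_g\le3n_g^2W_g/N$. Hence, for $\eta>0$,

$$
\xi_g1_{\{\xi_g>\eta\}}\le(2\xi_g-\eta)_+\le\frac{6n_g^2}N\Big(W_g-\frac\eta{6m_N}\Big)_+ .
$$

The positive part is convex, and $W_g$ is an average of variables with one fixed integrable law. Therefore

$$
\sum_gE(\xi_g1_{\{\xi_g>\eta\}})\le C\,E\Big(a_i^2-\frac\eta{6m_N}\Big)_+\to0. \tag{S7}
$$

Lemma S1 now gives the first limit in (S2).

For the second, split each entry of $N^{-1}\sum_gB_gB_g^\top$ according to whether $\xi_g\le\eta$. The part with $\xi_g\le\eta$ has variance at most $\eta\sum_gE\xi_g\le C\eta$. The other part tends to zero in $L^1$ by (S7). The entry is thus within $\sqrt{C\eta}+o(1)$ of its mean in $L^1$. Let $N\to\infty$ and then $\eta\to0$. ∎

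The next two proofs condense the calculations of ZDL.

**Proof of Proposition 2.** Because compliers have $\tau_i=\tau_{\rm c}$, we have $A_i=Y_i(D_i(0))-\tau_{\rm c}D_i(0)$. So $(a_i:i\in\mathcal I_g)$ is independent of $Z_{[g]}$, with mean zero and covariance $\sigma_\epsilon^2I+\sigma_\alpha^2\mathbf 1\mathbf 1^\top$. For weights $w_i$ determined by $Z_{[g]}$,

$$
\operatorname{var}\Big(\sum_{i\in\mathcal I_g}w_ia_i\Big)=\sigma_\epsilon^2\,E\sum_{i\in\mathcal I_g}w_i^2+\sigma_\alpha^2\,E\Big(\sum_{i\in\mathcal I_g}w_i\Big)^2 .
$$

The sum over $g$ is $N\sigma_Z^2(\sigma_\epsilon^2+c_N\sigma_\alpha^2)$ for $w_i=Z_i-e$, and $N\sigma_Z^2\kappa_N\sigma_\epsilon^2$ for $w_i=\dot Z_i$. Substitute these in (3). If every $\bar Z_g$ is nonrandom, then $\bar Z_g=e$, so $c_N=0$ and $\kappa_N=1$. ∎

**Proof of Proposition 3.** Consider the sample averages of $Z_i$, $D_i$, $Y_i$, $Z_iD_i$, $Z_iY_i$, $\dot Z_iD_i$ and $\dot Z_iY_i$. Each has bounded mean. By Minkowski's inequality, each has variance at most $CN^{-2}\sum_gn_g^2\le C\max_gn_g/N\to0$, and so equals its mean plus $o_P(1)$. In cluster $g$, Lemma S2 gives

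$$
E\{(Z_i-\bar e)Y_i\}=(e_g-\bar e)\tilde\mu_g+e_g(1-\bar e)\pi_{{\rm c},g}\tau_{{\rm c},g},\qquad
E\sum_{i\in\mathcal I_g}\dot Z_iY_i=s_g\pi_{{\rm c},g}\tau_{{\rm c},g}.
$$

The same formulas hold for $D_i$, with $(\pi_{{\rm a},g},1)$ in place of $(\tilde\mu_g,\tau_{{\rm c},g})$. The numerators and denominators in (1) therefore differ from those in the proposition by $o_P(N)$. The condition on the denominators allows us to take ratios. ∎

## S4 Examples concerning the assumptions

**Example S1 (Pairwise independence is not enough).** We use the classical device of products of random signs; compare Janson (1988). Index $G=2^m$ clusters of size two by the subsets $g$ of $\{1,\dots,m\}$. Take fair binary instruments $Z_{gj}$ and fair signs $\varepsilon_{jl}$, for $j=1,2$ and $l=0,\dots,m$, all independent. Let every unit be a complier, with

$$
Y_{gj}(0)=Y_{gj}(1)=(2Z_{gj}-1)\,\varepsilon_{j0}\prod_{l\in g}\varepsilon_{jl}.
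$$

Any two clusters are independent, and within a cluster the two instruments and two outcomes are mutually independent. Here $\tau_{\rm c}=0$, $\kappa_N=1/2$, and $\Omega_N$ is the fixed positive definite second-moment matrix of $(1,Z_i,\dot Z_i)$. So every hypothesis of Theorem 1 holds except mutual independence.

However, $\sum_i(2Z_i-1)Y_i=\sum_j\varepsilon_{j0}\prod_{l=1}^m(1+\varepsilon_{jl})$ is zero with probability at least $1-2^{1-m}$. On that event, $\hat\tau_{\rm ls}=-(\bar Z-\tfrac12)\bar Y/S_{\rm ls}=O_P(N^{-1})$. In Section S2, only the first limit in (S2) needs more than pairwise independence, so $N\widehat\Sigma\to_PV$ still holds. The joint limit in Theorem 1 would then force $\sqrt N\hat\tau\rightsquigarrow\mathcal N(0,V)$, contradicting $\sqrt N\hat\tau_{\rm ls}\to_P0$.

**Example S2 (Proposition 3 needs a condition on the denominators).** Let one cluster be a pair in which exactly one unit, chosen at random, has $Z_i=1$. Let all other clusters be singletons with fair instruments. Let every unit be a complier, with outcomes $Y_i(0)=Y_i(1)$ that are standard normal and independent of each other and of the instruments. All cluster LATEs are zero, yet $\hat\tau_{\rm fe}$ is the difference of the two outcomes in the pair. Its law is $\mathcal N(0,2)$ for every $N$.
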